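# The Ortholattice of Cones Has No States Beyond Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed convex cones, with polarity as negation, have been proposed as a semantics for knowledge representation that generalises the subspaces of quantum logic. Subspaces come with a probability calculus, and we ask whether cones do. We require only that a probability be additive on each Boolean algebra of cones. Such states exist on the cones of $\mathbb R^n$ if and only if $n\le3$. Our main theorem is that for $n\ge4$ every function with this additivity, with values in any abelian group, vanishes on all linear subspaces. It assumes no positivity, continuity or invariance, and it holds already for polyhedral cones. Approximation does not repair the failure. For monotone assignments that respect negation, the least possible additivity error tends to $1/4$ as $n$ grows, and no ortholattice has a larger one.

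## 1 Introduction

Geometric approaches to knowledge representation interpret concepts as regions of a vector space. Leemhuis, Özçep and Wolter [7] advocate closed convex cones for this role, because cones are suited to convex optimisation and have a negation, the polar. The cones of $\mathbb R^n$ form an ortholattice $\mathcal C_n$, which contains the lattice of subspaces studied in quantum logic.

Learning from data calls for degrees of belief as well as entailment. Quantum logic provides them through Born's rule: a unit vector $x$ gives a subspace $a$ the probability $\|\Pi_ax\|^2$, where $\Pi_a$ is the projection onto $a$. By Gleason's theorem [3], in finite dimension at least three every probability on subspaces is a mixture of these. The same formula makes sense for cones, and it is additive on the Boolean algebra of axis-aligned cones used in [13]. The purpose of [7], however, is to allow cones in arbitrary position.

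This suggests a question that seems not to have been asked. *Can one assign probabilities to all cones so that the classical laws of probability hold on every configuration of cones that obeys classical logic?* We call such an assignment a state.

We make two main contributions. The first is a vanishing theorem. For $n\ge4$, a group-valued function that is additive on Boolean algebras of polyhedral cones is zero on every subspace, including $\mathbb R^n$. Thus neither Born's rule nor any substitute for it gives a state. The bound on $n$ is optimal, as Born's rule does give states for $n\le3$. The second contribution is quantitative: the best additivity error of a monotone, negation-respecting assignment is $1/4-O(1/n)$.

Section 2 fixes the lattice-theoretic and geometric notions. Section 3 describes the configurations of cones that we need and states the results. Section 4 compares them with earlier work, and Section 5 concludes. Full proofs are in the appendix.

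## 2 Preliminaries

### 2.1 Lattices and Measures

An *ortholattice* is a bounded lattice with an order-reversing involution $a\mapsto a^\perp$ such that $a\wedge a^\perp=0$. We assume $0\ne1$. Elements $a,b$ are *orthogonal* if $a\le b^\perp$. A *Boolean subalgebra* is a distributive subortholattice.

**Definition 1.** Let $\Gamma$ be an abelian group. A *$\Gamma$-valued measure* on an ortholattice $L$ is a map $s:L\to\Gamma$ such that $s(a\vee b)=s(a)+s(b)$ whenever $a,b$ are orthogonal and lie in a common Boolean subalgebra. A *state* is a nonnegative real measure with $s(1)=1$.

On orthomodular lattices these are the usual notions. They can be tested on three elements at a time.

**Definition 2.** A *triad* is a triple $(a,b,c)$ with
$$a^\perp=b\vee c,\qquad b^\perp=a\vee c,\qquad c^\perp=a\vee b .$$
Equivalently, each member is the meet of the orthocomplements of the other two.

**Lemma 1.** *The members of a triad lie in a Boolean subalgebra. A map $s:L\to\Gamma$ is a measure iff $s(0)=0$ and $s(a)+s(b)+s(c)=s(1)$ for every triad.*

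### 2.2 Cones

Throughout, $H$ is a real Hilbert space and *cone* means closed convex cone. The polar of $a$ is $a^\circ=\{x\mid\langle x,y\rangle\le0\text{ for all }y\in a\}$. The cones form an ortholattice $\mathcal C(H)$ under intersection, the join $a\sqcup b=\overline{a+b}$, and polarity. We put $\mathcal C_n=\mathcal C(\mathbb R^n)$ and write $\mathcal P_n$ for its subortholattice of polyhedral cones. The conic hull is denoted by $ch$.

We call vectors *perpendicular* if their dot product is zero. Orthogonality of cones only requires nonpositive dot products.

Let $\Pi_a$ be the nearest-point projection onto $a$. Moreau's theorem [11] says that $x=\Pi_ax+\Pi_{a^\circ}x$ is the unique way of writing $x$ as a sum of perpendicular vectors from $a$ and $a^\circ$.

A *triad in* a closed subspace $V$ is a triad of $\mathcal C(V)$, with polars taken in $V$.

**Lemma 2.** *Let $s$ be a measure on $\mathcal C(H)$ and $V$ a closed subspace. Then $s$ restricts to a measure on $\mathcal C(V)$, and $s(a+b)=s(a)+s(b)$ for cones $a\subseteq V$ and $b\subseteq V^\perp$. The same holds for polyhedral cones in finite dimension.*

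## 3 Towards a Probability Calculus of Cones

One might first demand additivity for all orthogonal pairs. This fails in the plane. The twelve rays at multiples of $30^\circ$ split into four families of three equally spaced rays, and also into three families of four. Each family would have total probability one, giving $4=3$. Three equally spaced rays do not lie in a Boolean subalgebra, so Definition 1 escapes this argument.

### 3.1 Three Families of Triads

Angles are measured in degrees. In a plane $N$ with a chosen angular coordinate, $u_t$ is the unit vector at angle $t$. For $0\le\tau-t\le180$, the sector swept out from $u_t$ to $u_\tau$ is written $[t,\tau]$.

A *frame* is an orthonormal triple $(p,q,w)$. For $\alpha,\beta>0$ we consider the cone
$$T(p,q,w;\alpha,\beta)=ch(p,\;q,\;\alpha p+\beta q-w).$$
It is the cone over a spherical triangle with one side of length $90^\circ$.

**Proposition 1.**

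1. *If $t\le\tau\le\omega\le t+90$, then $[t,\tau]$, $[\tau+90,\omega+90]$, $[\omega+180,t+270]$ form a triad in $N$.*
2. *Let $p$ be a unit vector perpendicular to $N$. Let $\varphi=\tau-t\in(0,90)$ and $\alpha\alpha'\cos\varphi=1$, with $\alpha,\alpha'>0$. The following cones form a triad in $N+\mathbb Rp$:*
$$T(p,u_{\tau+90},u_\tau;\alpha,\tan\varphi),\qquad T(-p,u_{t-90},u_t;\alpha',\tan\varphi),\qquad[t,\tau].$$
3. *Let $p,q,r,w$ be orthonormal and $\alpha,\beta>0$. The following cones form a triad in the span of these four vectors:*
$$T(p,q,w;\alpha,\beta),\qquad T(-p,r,w;1/\alpha,1),\qquad ch(-q,\,-r,\,w,\,-q/\beta-r-w).$$

Only the last family needs a fourth dimension. Its essential feature is that the second cone does not depend on $\beta$ and the third does not depend on $\alpha$.

### 3.2 A Vanishing Theorem and its Consequences

**Theorem 1.** *Let $\Gamma$ be an abelian group. For $n\ge4$, every $\Gamma$-valued measure on $\mathcal P_n$ vanishes on all subspaces of $\mathbb R^n$. If $\dim H\ge4$, finite or infinite, every $\Gamma$-valued measure on $\mathcal C(H)$ vanishes on all closed subspaces.*

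*Proof sketch.* By the third family of triads, the measure of $T(p,q,w;\alpha,\beta)$ is a function of $\alpha$ plus a function of $\beta$. The other two families impose functional equations that force both functions to be constant. The resulting relations between triangles and sectors extend to the limiting angles $0^\circ$ and $90^\circ$. There they say that opposite rays have opposite measures. ∎

The theorem has a combinatorial reading. One can divide $k$ copies of space into pieces by Boolean partitions, and then regroup the pieces into $k+1$ copies without moving any of them.

**Corollary 1.** *For each $n\ge4$ there are a number $k$, a list of $k$ triads of $\mathcal P_n$, and a list of $k+1$ triads of $\mathcal P_n$, such that every nonzero cone occurs equally often in the two lists.*

To see that the dimension bound cannot be lowered, we verify Born's rule in the remaining cases.

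**Proposition 2.** *For $n\le3$ and every unit vector $x\in\mathbb R^n$, the map $s_x(a)=\|\Pi_ax\|^2$ is a state on $\mathcal C_n$. Moreover, $a\subseteq b$ iff $s_x(a)\le s_x(b)$ for all unit vectors $x$.*

**Corollary 2.** *For $n\ge1$, the ortholattice $\mathcal C_n$ has a state iff $n\le3$.*

So either there are enough states to determine entailment, or there is no state at all.

### 3.3 Approximate Probabilities

An application might tolerate small violations of additivity, provided entailment and negation are respected.

**Definition 3.** A *weighting* of an ortholattice $L$ is a monotone map $s:L\to[0,1]$ with $s(0)=0$ and $s(a)+s(a^\perp)=1$. Its *error* is the supremum of $|s(a)+s(b)+s(c)-1|$ over all triads. We write $\varepsilon(L)$ for the infimum of the errors of all weightings.

Equivalently, the error is the supremum of $|s(a\vee b)-s(a)-s(b)|$ over the pairs in Definition 1.

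**Theorem 2.** *Every ortholattice $L$ has $\varepsilon(L)\le1/4$. For cones, $\varepsilon(\mathcal C_n)=0$ iff $n\le3$. If $m\ge3$ is an integer and $\dim H\ge3m$, then*
$$\varepsilon(\mathcal C(H))\ \ge\ \frac{m-3}{4m-6}.$$
*Hence $\varepsilon(\mathcal C_n)=1/4-O(1/n)$, and $\varepsilon(\mathcal C(H))=1/4$ if $H$ is infinite-dimensional.*

*Proof sketch.* However large the dimension, there are triads whose three members are arbitrarily close to two-dimensional quadrants. We place $m$ such triads as the columns of a $3\times m$ array in which each row consists of pairwise orthogonal cones. Summing a weighting by rows and by columns gives the lower bound. ∎

## 4 Related Work

Finite orthomodular lattices without states were constructed by Greechie [4], and lattices without nontrivial group-valued measures by Navara [12] and Weber [15]. Those examples were designed for the purpose, whereas $\mathcal P_4$ is given by elementary geometry. The counting by rows and columns in Theorem 2 is Greechie's idea. Lechner and de Oliveira [6] prove a non-existence theorem for probability measures on the real subspaces of a complex Hilbert space, with a different complementation.

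Harding, Jenča and Lindenhovius [5] turn any ortholattice $L$ into an orthomodular poset $G(L)$ with the same Boolean subalgebras. Our measures are exactly the measures on $G(L)$ in the usual sense, and the first assertion of Lemma 1 is a form of their Lemma 2.5. By Corollary 2, $G(\mathcal C_n)$ is stateless precisely for $n\ge4$.

Sums of projections onto cones were studied by Zarantonello [16] and by Bauschke, Bui and Wang [2]. Bartz, Bauschke, Phan and Wang [1] asked whether Moreau's decomposition extends to several mutually conjugate convex functions. Lim [9] showed that it does on the line and that it can fail in the plane. The decomposition behind Proposition 2 is a conic counterpart of his positive result, and we include it only to establish sharpness. A failure of such a decomposition concerns one candidate for a probability, namely Born's rule. Theorem 1 excludes all candidates.

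Earlier work on the logic of arbitrary cones concerns rules of partial orthomodularity [7,8,10]. We do not use these rules, and one caution is needed. In $\mathbb R^3$ let
$$a=ch(e_1),\qquad b=ch(e_2),\qquad c=\{x\mid x_1\le0,\ x_2\le0,\ x_1+x_2+x_3\le0\}.$$
Then $b\sqcup c=a^\circ$ and $a\sqcup c=b^\circ$, but $e_3\in(a^\circ\cap b^\circ)\setminus c$. So two of the triad equations do not imply the third. With $(A,B,C)=(a^\circ,c,b^\circ)$ this also falsifies the rule (pOM), contrary to Theorem 1 of [7]. The later account [10] mentions only the cones of $\mathbb R$ and $\mathbb R^2$ as examples.

## 5 Conclusion

Up to dimension three, cones share the probability calculus of subspaces. From dimension four on they have none, and in high dimension they are asymptotically as far from having one as an ortholattice can be. A probabilistic cone semantics in these dimensions must therefore restrict the cones, or restrict the Boolean configurations on which it requires additivity.

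We leave open the description of all states on $\mathcal C_3$, the value of $\varepsilon(\mathcal C_4)$, and the least $k$ in Corollary 1.

## A Proofs

### A.1 Proofs of Lemmas 1 and 2

Let $(a_1,a_2,a_3)$ be a triad. The map $S\mapsto\bigvee_{i\in S}a_i$ on subsets of $\{1,2,3\}$ takes unions to joins and complements to orthocomplements. Its image is therefore a Boolean subalgebra, and every measure satisfies $\sum_i s(a_i)=s(1)$. Clearly $s(0)=0$.

Conversely, let $a,b$ be orthogonal elements of a Boolean subalgebra and put $c=(a\vee b)^\perp$. Both $(a,b,c)$ and $(a\vee b,0,c)$ are triads. Comparing their equations gives $s(a\vee b)=s(a)+s(b)$. This proves Lemma 1.

The map $(a,b)\mapsto a+b$ from $\mathcal C(V)\times\mathcal C(V^\perp)$ to $\mathcal C(H)$ preserves intersections and polars. Hence it sends a product of Boolean subalgebras to a Boolean subalgebra. Since every single cone lies in a Boolean subalgebra, both assertions of Lemma 2 follow. The map also preserves polyhedrality. ∎

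### A.2 Proof of Proposition 1

**(1)** The three sectors are separated by gaps of $90^\circ$, and their widths add up to $90^\circ$. By cyclic symmetry it suffices to show that the last two generate $[t,\tau]^\circ=[\tau+90,t+270]$. They lie in this sector and contain both its bounding rays. That is enough unless the sector is a half-plane. In that case $t=\tau$, so one of the two has positive width and also supplies an interior ray.

**(2)** In the span of a frame $(p,q,w)$, the three facet normals give
$$T(p,q,w;\alpha,\beta)^\circ=ch(w,\,-p-\alpha w,\,-q-\beta w).$$
Put $v=u_t$, $v'=u_{t-90}$, $w=u_\tau$ and $w'=u_{\tau+90}$. Then
$$v=w\cos\varphi-w'\sin\varphi,\qquad w=v\cos\varphi-v'\sin\varphi,\qquad v'=-w\sin\varphi-w'\cos\varphi .$$
As $\alpha\alpha'\cos\varphi=1$, the three cones are
$$a=ch(p,w',p-\alpha'v),\qquad b=ch(-p,v',-p-\alpha w),\qquad c=ch(v,w).$$
The formula for the polar gives $a^\circ=ch(w,-p-\alpha w,v')$. This equals $b+c$, because the two remaining generators of $b+c$ are
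$$-p=(-p-\alpha w)+\alpha w,\qquad v=(w+v'\sin\varphi)/\cos\varphi.$$
Symmetrically, $b^\circ=a+c$. Finally, $c^\circ=\mathbb Rp+ch(v',w')$. This cone contains $-v$ and $-w$ because $\varphi<90$, so it equals $a+b$.

**(3)** Write $(x_1,x_2,x_3,z)$ for $x_1p+x_2q+x_3r-zw$. The three cones are
$$\begin{aligned}
a&=ch\big(p,q,(\alpha,\beta,0,1)\big)&&=\{x_3=0,\ z\ge0,\ x_1\ge\alpha z,\ x_2\ge\beta z\},\\
b&=ch\big(-p,r,(-1/\alpha,0,1,1)\big)&&=\{x_2=0,\ z\ge0,\ -\alpha x_1\ge z,\ x_3\ge z\},\\
c&=ch\big(-q,-r,w,(0,-1/\beta,-1,1)\big)&&=\{x_1=0,\ x_2\le0,\ x_3\le0,\ -\beta x_2\ge z,\ -x_3\ge z\}.
\end{aligned}$$
From the generators we read off
$$\begin{aligned}
a^\circ&=\{x_1\le0,\ x_2\le0,\ \alpha x_1+\beta x_2+z\le0\},\\
b^\circ&=\{x_1\ge0,\ x_3\le0,\ -x_1/\alpha+x_3+z\le0\},\\
c^\circ&=\{x_2\ge0,\ x_3\ge0,\ z\ge0,\ -x_2/\beta-x_3+z\le0\}.
\end{aligned}$$
Intersecting any two of these polars forces one coordinate to vanish. The remaining inequalities describe the third cone. ∎

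### A.3 Proof of Theorem 1

We first show that a measure $s:\mathcal P_4\to\Gamma$ vanishes on every line. For a vector $p$ we abbreviate $s(ch(p))$ to $s(p)$. By Lemmas 1 and 2, the measures of the members of a triad in a subspace $V$ add up to $s(V)$.

**Step 1: separating the parameters.** For each frame define
$$\kappa(p,q,w)=s(T(p,q,w;1,1)),\qquad g_{p,q,w}(\alpha)=s(T(p,q,w;\alpha,1))-\kappa(p,q,w).$$
Thus $\kappa(p,q,w)=\kappa(q,p,w)$ and $g_{p,q,w}(1)=0$.

Let $p,q,r,w$ be orthonormal. Subtracting the equations of the triads in Proposition 1(3) for $(\alpha,\beta)$ and $(1,\beta)$ gives
$$s(T(p,q,w;\alpha,\beta))-s(T(p,q,w;1,\beta))=-g_{-p,r,w}(1/\alpha).$$
The right side does not depend on $\beta$. Taking $\beta=1$, we find
$$g_{p,q,w}(\alpha)=-g_{-p,r,w}(1/\alpha).\tag{1}$$
Since $T(p,q,w;1,\beta)=T(q,p,w;\beta,1)$, we also obtain
$$s(T(p,q,w;\alpha,\beta))=\kappa(p,q,w)+g_{p,q,w}(\alpha)+g_{q,p,w}(\beta).\tag{2}$$

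**Step 2: two equations involving sectors.** Fix a plane $N$ with an angular coordinate, and a unit vector $p\perp N$. For $0\le\tau-t\le90$ put
$$D_p(t,\tau)=\kappa(p,u_{\tau+90},u_\tau)+\kappa(-p,u_{t-90},u_t)+s([t,\tau])-s(N+\mathbb Rp).$$
For $t\le t'\le\tau\le\tau'\le t+90$ we have
$$D_p(t,\tau)+D_p(t',\tau')=D_p(t,\tau')+D_p(t',\tau).\tag{3}$$
To see this, apply Proposition 1(1) with $\omega=\tau'$ to each of the four sectors. It expresses the measure of the sector as a function of the left endpoint plus a function of the right endpoint. The other terms of $D_p$ already have that form.

Now let $\varphi=\tau-t\in(0,90)$, and abbreviate
$$h_\tau=g_{p,u_{\tau+90},u_\tau},\qquad h'_t=g_{-p,u_{t-90},u_t}.$$
Whenever $\alpha\alpha'\cos\varphi=1$, Proposition 1(2) and (2) give
$$D_p(t,\tau)+h_\tau(\alpha)+h'_t(\alpha')+\big(g_{u_{\tau+90},p,u_\tau}+g_{u_{t-90},-p,u_t}\big)(\tan\varphi)=0.\tag{4}$$

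**Step 3: each $g_{p,q,w}$ is a homomorphism from $(\mathbb R_{>0},\cdot)$ to $\Gamma$.** Choose the coordinate with $u_0=w$ and $u_{90}=q$, so that $g_{p,q,w}=h_0$. For $-45<t<0$, subtract the instances of (4) for $\tau=0$ and $\tau=45$ with the same $\alpha'$. It follows that $h_0(\rho\alpha)-h_{45}(\alpha)$ is independent of $\alpha$, where
$$\rho=\frac{\cos(45-t)}{\cos t}=\frac{1+\tan t}{\sqrt2}.$$
As $t$ varies, $\rho$ runs through $(0,1/\sqrt2)$. Every $\lambda>0$ is a quotient of two such numbers. Hence $h_0(\lambda\alpha)-h_0(\alpha)$ is independent of $\alpha$. Its value at $\alpha=1$ is $h_0(\lambda)$, as required.

**Step 4: $g_{p,q,w}$ depends only on the line $\mathbb Rp$.** By Step 3, equation (1) becomes
$$g_{p,q,w}=g_{-p,r,w}.\tag{5}$$
Varying $\alpha$ in (4) shows that the homomorphism $h_\tau-h'_t$ is constant. Therefore
$$h_\tau=h'_t\qquad(0<\tau-t<90).\tag{6}$$

By (6), $h_\tau$ is independent of $\tau$. So $g_{p,q,w}$ is unchanged when $(q,w)$ is rotated in its plane. Two applications of (5) give $g_{p,q,w}=g_{p,-q,w}$. Thus $g_{p,q,w}$ depends only on $p$ and the plane $N$ spanned by $q,w$. By (6) it does not depend on the sign of $p$.

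A plane in the three-dimensional space $p^\perp$ is determined by its normal line. Equation (5) now says that perpendicular normals give the same homomorphism. Any two lines in $p^\perp$ have a common perpendicular, so $N$ is irrelevant as well. We write $g_p$ for $g_{p,q,w}$. Equation (4) reduces to
$$D_p(t,\tau)=g_p(\cos\varphi)-\big(g_{u_{\tau+90}}+g_{u_{t-90}}\big)(\tan\varphi)\qquad(0<\varphi<90).\tag{7}$$

**Step 5: all $g_p$ vanish.** We use (3) with $(t,t',\tau,\tau')=(0,\delta,45,45+\delta)$, where $0<\delta<45$. The four angles $\varphi$ are then $45$, $45$, $45+\delta$ and $45-\delta$, and
$$\frac{\cos(45+\delta)\cos(45-\delta)}{\cos^2 45}=\cos2\delta,\qquad\frac{\tan(45+\delta)\tan(45-\delta)}{\tan^2 45}=1.\tag{8}$$

Given unit vectors $p,p'\in\mathbb R^4$, choose a plane $N$ perpendicular to both. By (7),
$$D_p(t,\tau)-D_{p'}(t,\tau)=(g_p-g_{p'})(\cos\varphi).$$
So (3) and (8) give $(g_p-g_{p'})(\cos2\delta)=0$. A homomorphism that vanishes on $(0,1)$ is zero. Hence all the $g_p$ equal a single homomorphism $g$.

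Now (7) reads $D_p(t,\tau)=g(\cos\varphi)-2g(\tan\varphi)$. Applying (3) and (8) again gives $g(\cos2\delta)=0$. Thus $g=0$.

**Step 6: the limiting angles.** We have shown that $D_p(t,\tau)=0$ for $0<\tau-t<90$. Equation (3) with $(0,30,60,90)$ gives $D_p(0,90)=0$. With $(-30,0,0,30)$ it gives $D_p(0,0)=0$.

Let $(p,q,w)$ be any frame, with span $V$. Use the first equality with $(u_0,u_{90})=(-q,w)$ and the second with $(u_0,u_{90})=(w,q)$. By Lemma 2 they become
$$\begin{aligned}
\kappa(p,q,w)+\kappa(-p,-w,-q)+s(-q)+s(w)&=s(V),\\
\kappa(p,q,w)+\kappa(-p,-q,w)+s(w)&=s(V).
\end{aligned}$$
Lemma 2 also shows that $s(V)$ is the sum of the six values $s(\pm p)$, $s(\pm q)$, $s(\pm w)$. Put
$$d(p,q,w)=\kappa(p,q,w)-s(p)-s(q).$$
This is symmetric in its first two arguments. The two equations therefore simplify to
$$d(p,q,w)=-d(-w,-p,-q),\tag{9}$$
$$d(p,q,w)+d(-p,-q,w)=s(-w).\tag{10}$$

Applying (9) three times gives $d(p,q,w)=-d(-p,-q,-w)$ for every frame. Add the instances of (10) for $(p,q,w)$ and $(-p,-q,-w)$. The left sides cancel, and we conclude
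$$s(\mathbb Rw)=s(w)+s(-w)=0 .$$

**Step 7: other dimensions.** In a space of dimension at least four, every line lies in a four-dimensional subspace. By Lemma 2, a measure therefore vanishes on all lines, and hence on all finite-dimensional subspaces.

An infinite-dimensional closed subspace $V$ is a Hilbert sum of copies of $\mathbb R^4$. The map
$$a\longmapsto\{(x_i)\in V\mid x_i\in a\text{ for all }i\}$$
preserves intersections and polars. So it pulls a measure on $\mathcal C(V)$ back to a measure on $\mathcal P_4$. It sends $\mathbb R^4$ to $V$, whence $s(V)=0$. ∎

### A.4 Proof of Corollary 1

Take the free abelian group on symbols $[a]$ for the nonzero cones of $\mathcal P_n$, and set $[\{0\}]=0$. For a triad $\theta=(a,b,c)$ put $[\theta]=[a]+[b]+[c]$. Let $\Gamma$ be the quotient by all elements $[\mathbb R^n]-[\theta]$.

By Lemma 1, $a\mapsto[a]$ is a $\Gamma$-valued measure. By Theorem 1, the class of $[\mathbb R^n]$ is zero. Thus in the free group
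$$[\mathbb R^n]=\sum_i m_i\big([\mathbb R^n]-[\theta_i]\big)$$
for finitely many integers $m_i$ and triads $\theta_i$. With $\theta_0=(\mathbb R^n,\{0\},\{0\})$ this says
$$\Big(1-\sum_i m_i\Big)[\theta_0]+\sum_i m_i[\theta_i]=0 .$$
The coefficients add up to $1$. The positive terms and the negative terms give the two lists. ∎

### A.5 Proof of Proposition 2

By Moreau's theorem, $s_x(a)=1-\operatorname{dist}(x,a)^2$. This proves the assertion about inclusion.

Let $(a,b,c)$ be a triad. It suffices to write each $x$ as a sum of pairwise perpendicular vectors from $a$, $b$ and $c$. Moreau's theorem then identifies these vectors with the three projections of $x$, and Lemma 1 applies. We may assume $n=3$, by adding the orthogonal complement of $\mathbb R^n$ in $\mathbb R^3$ to $c$.

**Claim.** *Let $0\ne p\in a$, $N=p^\perp$ and $F=a^\circ\cap N$. Every $r\in F$ is a sum of perpendicular vectors from $b\cap N$ and $c\cap N$.*

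Let $\pi$ be the orthogonal projection onto $N$. Put $I=c^\circ\cap N$, and let $J$ be the polar of $I$ in $N$. Vectors $y\in b$ and $z\in c$ have nonpositive components along $p$, so $\langle\pi y,\pi z\rangle\le\langle y,z\rangle\le0$. Hence $\pi b\subseteq I$, and so $J\subseteq b^\circ$. The triad equations now give
$$F\cap I=b\cap N,\qquad F\cap J=c\cap N .$$

We show that every nonzero boundary point $f$ of $F$ in $N$ lies in $b\cup c$, and hence in $I\cup J$. The plane $N$ supports $a^\circ$, and within $N$ the line $\mathbb Rf$ supports $F$. So if a sum of two vectors of $a^\circ$ lies in $\mathbb Rf$, both summands do. There are two cases.

- Suppose that $0\ne v\in b\cap(-c)$. Then $v+(-v)=0$ gives $v\in\mathbb Rf$. So $f$ is a positive multiple of $v\in b$ or of $-v\in c$.
- Otherwise $b+c$ is closed [14, Corollary 9.1.3], and so equals $a^\circ$. Write $f=y+z$ with $y\in b$ and $z\in c$. One of the summands is a positive multiple of $f$.

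Let $r=q+w$ be the Moreau decomposition with $q\in I$ and $w\in J$. If one summand is zero, both lie in $F$. Otherwise the open quadrant spanned by $q,w$ misses $I\cup J$, and hence misses the boundary of $F$. It is connected and contains $r$, so it lies in $F$. Since $F$ is closed, again $q,w\in F$. This proves the claim.

Now write $x=y+z$ with $z=\Pi_cx$ and $y\in c^\circ$. Then write $y=p+r$ with $p=\Pi_ay$ and $r\in a^\circ$. If $p=0$, then $r\in a^\circ\cap c^\circ=b$. If $p\ne0$, write $r=q+w$ as in the claim. Then $\|w\|^2=\langle y,w\rangle\le0$, so again $r\in b$.

Finally, $\langle p,r\rangle=0$. The numbers $\langle p,z\rangle$ and $\langle r,z\rangle$ are nonpositive and add up to $\langle y,z\rangle=0$, so both vanish. Thus $x=p+r+z$ is the required decomposition. ∎

Corollary 2 follows from this proposition and Theorem 1.

### A.6 Proof of Theorem 2

**The upper bound.** We use a standard construction for orthoposets. By Zorn's lemma, there is a maximal set $U\subseteq L\setminus\{0\}$ containing no orthogonal pair. Every nonzero element outside $U$ is orthogonal to a member of $U$. It follows that $U$ is upward closed, and that it contains exactly one of $a,a^\perp$ for each $a\ne0,1$.

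Put $s(0)=0$ and $s(1)=1$. On the other elements let $s$ be $3/4$ inside $U$ and $1/4$ outside. This is a weighting. A triad containing $0$ has total weight $1$. Any other triad avoids $1$ and has at most one member in $U$, so its total weight is $3/4$ or $5/4$.

**The threshold.** For $n\le3$, the states of Proposition 2 are weightings with error zero. For $n\ge4$, sum a weighting with error $\epsilon$ over the two lists of Corollary 1. This gives $(k+1)(1-\epsilon)\le k(1+\epsilon)$, so $\varepsilon(\mathcal C_n)\ge1/(2k+1)>0$.

**Orthogonal families.** From now on let $\dim H\ge3m$, and let $s$ be a weighting of $\mathcal C(H)$ with error $\epsilon$.

Any three pairwise orthogonal cones $a,b,c$ can be enlarged to a triad. To do so, put
$$a'=b^\circ\cap c^\circ,\qquad b'=a'^\circ\cap c^\circ,\qquad c'=a'^\circ\cap b'^\circ .$$
These cones are pairwise orthogonal and contain $a,b,c$ respectively. They form a triad because $b'^\circ\cap c'^\circ\subseteq b^\circ\cap c^\circ=a'$ and $a'^\circ\cap c'^\circ\subseteq a'^\circ\cap c^\circ=b'$.

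Monotonicity therefore gives $s(a)+s(b)+s(c)\le1+\epsilon$. Taking $c=(a\sqcup b)^\circ$ gives $s(a)+s(b)\le s(a\sqcup b)+\epsilon$. By induction, any $m\ge3$ pairwise orthogonal cones satisfy
$$\sum_{j=1}^m s(b_j)\le1+(m-2)\epsilon.\tag{11}$$

**Thin triads.** Let $e_1,e_2,e_3$ be orthonormal, with indices taken modulo $3$, and let $\eta>0$. Write vectors of $H$ as $\sum_i x_ie_i+z$, with $z$ perpendicular to all the $e_i$. Define
$$a_i=\{x_{i+2}=0,\ \ \|z\|\le\eta x_i,\ \ \eta\|z\|\le-x_{i+1}\}.$$
This cone is generated by $e_i$, $-e_{i+1}$ and the vectors $e_i/\eta-\eta e_{i+1}+z$ with $\|z\|=1$. Consequently
$$a_i^\circ=\{x_i\le0,\ \ x_{i+1}\ge0,\ \ x_i/\eta-\eta x_{i+1}+\|z\|\le0\}.$$
It follows that $a_{i+1}^\circ\cap a_{i+2}^\circ=a_i$, so $(a_1,a_2,a_3)$ is a triad. Every vector of $a_i$ has the form $y+z$ with $y\in ch(e_i,-e_{i+1})$ and $\|z\|\le\eta\|y\|$.

**The array.** Put $\gamma=1/(3m)$. Choose orthonormal triples $(e^j_1,e^j_2,e^j_3)$ for $1\le j\le m$ such that, for $j\ne l$,
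$$\langle e_i^j,e_{i'}^l\rangle=\begin{cases}-\gamma&\text{if }i=i',\\ \gamma&\text{if }i\ne i'.\end{cases}$$
The prescribed Gram matrix has unit diagonal and is strictly diagonally dominant, so it is positive definite. Such vectors therefore exist in dimension $3m$.

Let $(a^j_1,a^j_2,a^j_3)$ be the thin triad of the $j$-th triple, with $\eta=\gamma/3$. For $j\ne l$, each of $e_i^j,-e_{i+1}^j$ has dot product $-\gamma$ with each of $e_i^l,-e_{i+1}^l$. So vectors $y+z\in a_i^j$ and $y'+z'\in a_i^l$, decomposed as above, satisfy
$$\langle y+z,y'+z'\rangle\le(-\gamma+2\eta+\eta^2)\|y\|\|y'\|\le0 .$$
Hence, for each $i$, the cones $a_i^1,\dots,a_i^m$ are pairwise orthogonal.

Summing over the $m$ triads, and applying (11) to the three rows, we obtain
$$m(1-\epsilon)\ \le\ \sum_{i,j}s(a_i^j)\ \le\ 3+3(m-2)\epsilon .$$
Therefore $\epsilon\ge(m-3)/(4m-6)$. The last assertions of the theorem follow by taking $m=\lfloor n/3\rfloor$ in $\mathbb R^n$, and by letting $m\to\infty$ in infinite dimension. ∎
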